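# The Price of Sequential Fairness for Vector-Valued Predictions with Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued score can be made fair with respect to several sensitive attributes by treating them one at a time. The outcome is optimal and does not depend on the order, because univariate Wasserstein barycenters are associative. For vector-valued predictions, barycenters are not associative, and one may ask whether some other operation can replace them. We determine what order independence costs over all rules that merge groups from their distributions and proportions. If only the final distribution must be independent of the order, then in every dimension $q\ge3$ the best possible guarantee is exactly twice the optimal excess risk. Simply pooling the groups is therefore optimal, and this remains true when a small dependence on the order is tolerated. If the individual predictions must be independent of the order, no multiplicative guarantee exists for $q\ge2$. For predictions in the unit ball, the best guarantee is then $\min\{1,\sqrt{q\cdot\mathrm{OPT}}\}$ up to universal constants, where $\mathrm{OPT}$ is the optimal excess risk. An explicit mechanism attains it for any number of attributes.

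## Introduction

Fairness requirements are often implemented in stages, one sensitive attribute after another. If the result depends on the order of the stages, the choice of that order becomes a distributive decision in its own right. Hu, Ratz, and Charpentier (2024) proposed to avoid this for Demographic Parity (DP) with Multiple Sensitive Attributes (MSA). Their argument is that, on the real line, a barycenter of barycenters equals the global barycenter. They also observe that this identity fails in higher dimension.

Many predictions are vectors, such as class probabilities, multi-task outputs and learned representations. The failure of the barycenter does not settle the question for them, since a different merging operation could be associative and almost optimal. We show that no such operation exists, and we quantify the loss.

### Main Contributions

Order independence can be required of the final *distribution* or of each individual's final *prediction*. Write $q$ for the output dimension and $\mathrm{OPT}$ for the excess risk of the best fair predictor.

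- For distributions and $q\ge3$, every order-independent rule has worst-case cost ratio at least $2$, and pooling attains $2$ (Theorem 6). The rule need not be continuous in the distributions, equivariant or computable. The bound is robust to approximate order independence (Theorem 9).
- For predictions and $q\ge2$, we find the optimal guarantee, jointly in $\mathrm{OPT}$ and $q$, up to universal constants (Theorem 7).
- We attain this guarantee with a formula of the univariate type $Q\circ F$. It relies on invertible multivariate quantile maps that are $\frac12$-Hölder, in mean square, in the Wasserstein distance (Proposition 8).

| Dimension | Same final distribution | Same final predictions (unit ball) |
|---|---|---|
| $q=1$ (known) | $\mathrm{OPT}$ | $\mathrm{OPT}$ |
| $q=2$ | at most $2\,\mathrm{OPT}$, sharp factor open | $\Theta(\min\{1,\sqrt{\mathrm{OPT}}\})$ |
| $q\ge3$ | exactly $2\,\mathrm{OPT}$ | $\Theta(\min\{1,\sqrt{q\,\mathrm{OPT}}\})$ |

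We first recall some background and formulate the problem, and then state the results. All proofs are in the supplementary materials.

### Related Work

Chzhen et al. (2020) and Le Gouic, Loubes, and Rigollet (2020) identified the optimal DP-fair regressor with a Wasserstein barycenter. Li et al. (2024) post-process vector outputs in a single step. Iterated barycenters agree with the global one for special families of deformations (Boissard, Le Gouic, and Loubes 2015). The mixture is a known $2$-approximate barycenter (von Lindheim 2023, Proposition 4.3), which is the upper bound in Theorem 6. We know of no earlier lower bound that applies to all associative rules.

That lower bound uses the snowflake universality theorem of Andoni, Naor, and Neiman (2018), applied to the discrete $\ell_\infty$ torus, the test space of Mendel and Naor (2008). These works rule out embeddings into Banach spaces of nontrivial type. A merging rule supplies no norm, so we need a different argument. The algebraic identity behind order independence is a weighted form of the bisymmetry equation of Aczél (1948).

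For individual predictions, the closest work is that of Li and Anantharam (2019). They couple many laws at once so that every pair is nearly optimally coupled. They show that no finite ratio is possible for the quadratic cost when $q\ge2$, and they find the dependence on dimension for snowflake costs. Our lower bound shows that order independence *forces* such a coupling, and then uses orbits of a code, following Khot and Naor (2006).

Our upper bound combines ball carving (Charikar et al. 1998), consistent sampling (Kleinberg and Tardos 2002; Angel and Spinka 2019) and the dyadic transport of Ajtai, Komlós, and Tusnády (1984). The new requirement is invertibility, which allows the steps to be composed. Brenier maps from a reference law (Wang et al. 2013) are also invertible, but their optimal Hölder exponent is $\frac13$ (OpenAI 2026). This yields the weaker guarantee $\mathrm{OPT}^{1/3}$.

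### Notation

The features are $\boldsymbol X$, the discrete sensitive attributes are $\boldsymbol A=(A_1,\dots,A_r)$, and the response is $Y\in\mathbb R^q$. Let $f^*=\mathbb E[Y\mid\boldsymbol X,\boldsymbol A]$. The group $\{\boldsymbol A=\boldsymbol a\}$ has share $p_{\boldsymbol a}$, and $f^*$ has law $\nu_{\boldsymbol a}$ on it. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\mathcal P_2$ for the laws on $\mathbb R^q$ with finite second moment.

## Background on Wasserstein Barycenters

### Wasserstein Distance

For $\mu,\nu\in\mathcal P_2$, let $\mathcal W^2(\mu,\nu)$ be the minimum of $\mathbb E|Z-Z'|^2$ over couplings with $Z\sim\mu$ and $Z'\sim\nu$. We use the Lang–Schroeder–Sturm inequality and a standard consequence of it (see Andoni, Naor, and Neiman 2018).

**Lemma 1.**

*(i) If $\nu,\nu'$ are i.i.d. random elements of $\mathcal P_2$ taking finitely many values, then $\mathbb E\,\mathcal W^2(\nu,\nu')\le2\,\mathbb E\,\mathcal W^2(\nu,\rho)$ for every $\rho\in\mathcal P_2$.*

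*(ii) If $(Z^s)$ is a stationary reversible finite Markov chain, $g$ takes values in $\mathcal P_2$, and $T$ is a power of two, then*
$$\mathbb E\,\mathcal W^2\big(g(Z^0),g(Z^T)\big)\le T\,\mathbb E\,\mathcal W^2\big(g(Z^0),g(Z^1)\big).$$

### Wasserstein Barycenter

A barycenter (Agueh and Carlier 2011) is a minimizer in
$$\mathrm{OPT}:=\min_{\nu\in\mathcal P_2}\sum_{\boldsymbol a}p_{\boldsymbol a}\mathcal W^2(\nu_{\boldsymbol a},\nu).$$
For two laws $\mu,\nu$ with shares $1-t$ and $t$, we have $\mathrm{OPT}=t(1-t)\mathcal W^2(\mu,\nu)$. Their barycenter lies at distance $t\,\mathcal W(\mu,\nu)$ from $\mu$.

## Problem Formulation

Mechanisms act on a class $\mathcal V\subset\mathcal P_2$ of admissible laws. The following assumption holds throughout.

**Assumption 2.** *The $\mathcal W$-closure of $\mathcal V$ contains every law supported in $\mathbb B$.*

The main example is the class $\mathcal V_0$ of laws on $\mathbb B$ that have a density. Our lower bounds therefore do not rely on atoms.

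### Risk Measure

A predictor $f$ is fair if it is independent of $\boldsymbol A$. Its excess squared risk is $\mathbb E|f-f^*|^2$. Among possibly randomized fair predictors with law $\nu$, the smallest excess risk is $\sum_{\boldsymbol a}p_{\boldsymbol a}\mathcal W^2(\nu_{\boldsymbol a},\nu)$. Thus $\mathrm{OPT}$ is the optimal excess risk under DP.

### Sequential Mechanisms

To treat an attribute, we fix the values of the other untreated attributes and merge the groups within each resulting stratum. After all $r$ steps the predictor is fair.

This stratified operation is the one used in the associativity proof of Hu, Ratz, and Charpentier (2024). Their composition formula instead conditions on a single attribute, and the two operations differ. For example, take $f^*=X+A_1A_2$ with a Gaussian $X$ and uniform signs $A_1,A_2$, all independent. Single-attribute corrections leave $f^*$ unchanged, whereas the global barycenter predictor is $X$. We study the stratified operation. Our lower bounds only involve binary attributes.

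**Definition 3 (Merging rule).** *A merging rule is a family of maps $m_t:\mathcal V\times\mathcal V\to\mathcal V$, for $0<t<1$, such that*
$$m_t(\mu,\nu)=m_{1-t}(\nu,\mu),\qquad m_t(\mu,\mu)=\mu,\qquad \lim_{t\to0}m_t(\mu,\nu)=\mu.$$
*Here $t$ is the share of $\nu$. The **price** $\alpha(m)\in[1,\infty]$ is the least $\alpha$ such that, for all $\mu,\nu,t$,*
$$(1-t)\mathcal W^2\big(\mu,m_t(\mu,\nu)\big)+t\,\mathcal W^2\big(\nu,m_t(\mu,\nu)\big)\le\alpha\,t(1-t)\mathcal W^2(\mu,\nu).\tag{1}$$
*The rule is **order independent** if, on every $2\times2$ table of laws with positive shares, merging within rows first and merging within columns first give the same final law.*

The first axiom says that group labels are irrelevant. The other two follow from (1) whenever the price is finite.

**Definition 4 (Sequential mechanism).** *A mechanism consists of a merging rule and Markov kernels $K_t^{\mu,\nu}$ that carry $\mu$ to $m_t(\mu,\nu)$, where $K_t^{\mu,\mu}$ is the identity. A merge updates the predictions of the two groups by $K_t^{\mu,\nu}$ and $K_{1-t}^{\nu,\mu}$. The kernels may depend measurably on a public random seed, drawn once.*

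*The mechanism is **order independent** if its rule is and if, for each cell of each table and almost every seed, both orders give the same joint law of the initial and final predictions. Its **cost profile** $\omega(s)$ is the supremum of its expected excess risk over two-group instances with $\mathrm{OPT}\le s$.*

Letting the operation depend on the attribute, or on its position in the order, would add no generality. Indeed, the table with rows $(\mu,\mu)$, $(\nu,\nu)$ and product shares shows that the position is irrelevant. The table with rows $(\mu,\nu)$, $(\nu,\mu)$ and shares $(p,p')$, $(p',p)$ then shows that both attributes use the same operation.

### Preliminary Results

A *schedule* is a finite binary tree whose leaves are laws with positive weights. Its *result* is obtained by merging up the tree, adding the weights at each node.

**Proposition 5 (Associativity).** *A merging rule is order independent if and only if any two schedules with the same leaves have the same result.*

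In that case the result depends only on the total share of each law, so order independence extends to any number of attributes. On the line, averaging quantile functions and applying monotone maps gives an order-independent mechanism on $\mathcal V_0$ with excess risk $\mathrm{OPT}$.

## Optimal Sequential Prediction with MSA

### Order-Independent Distributions

**Theorem 6 (The price is exactly two).** *Let $q\ge3$.*

*(i) Every order-independent merging rule has $\alpha(m)\ge2$.*

*(ii) If such a rule has finite price, then for every $t\in(0,1)$,*
$$\sup_{\mu\ne\nu}\frac{\mathcal W\big(\mu,m_t(\mu,\nu)\big)}{\mathcal W(\mu,\nu)}\ge\sqrt t.$$

*(iii) If $\mathcal V$ is convex, the pooling rule $m_t(\mu,\nu)=(1-t)\mu+t\nu$ is order independent and attains both bounds. For any number of attributes, its result $\bar\nu=\sum_{\boldsymbol a}p_{\boldsymbol a}\nu_{\boldsymbol a}$ satisfies $\sum_{\boldsymbol a}p_{\boldsymbol a}\mathcal W^2(\nu_{\boldsymbol a},\bar\nu)\le2\,\mathrm{OPT}$.*

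Part (ii) identifies who bears the extra cost. When a minority of share $t$ is merged with a majority, the barycenter moves the majority by a fraction $t$ of the gap between them. Order independence raises this fraction to $\sqrt t$ in the worst case.

The idea of the proof is as follows. By associativity, any improvement on $\sqrt t$ compounds, so that one group among $n$ has influence $O(n^{-1/2-\eta/2})$ for some $\eta>0$. Lemma 1 turns this into a law of large numbers that is uniform over all families of laws. We then show that no averaging procedure can satisfy such a law when $q\ge3$.

### Order-Independent Predictions

**Theorem 7 (Optimal sequential mechanism).** *There are universal constants $c,C>0$ such that the following holds for every $q\ge2$.*

*(i) Every order-independent mechanism satisfies $\omega(s)\ge c\min\{1,\sqrt{qs}\}$ for all $s>0$.*

*(ii) On $\mathcal V_0$ there is an order-independent mechanism which, for any number of attributes, is exactly fair and has expected excess risk at most $C\min\{1,\sqrt{q\,\mathrm{OPT}}\}$.*

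In particular $\omega(s)/s$ is unbounded. In high dimension, every order-independent mechanism has an instance with $\mathrm{OPT}\le1/q$ on which it loses a constant. On the unit ball, this is the order of the loss from always predicting zero.

The mechanism in (ii) uses the following substitute for quantile and distribution functions. Let $U$ be uniform on $[0,1]^q$.

**Proposition 8 (Stable invertible quantiles).** *For $\mu\in\mathcal V_0$ there are maps $Q_\mu:[0,1]^q\to\mathbb B$ and $F_\mu:\mathbb B\to[0,1]^q$, depending on a common seed, with the following properties. For almost every seed, $Q_\mu(U)\sim\mu$ and $F_\mu(Q_\mu(U))=U$ almost surely. On average over $U$ and the seed,*
$$\mathbb E|Q_\mu(U)-Q_\nu(U)|^2\le C\sqrt q\;\mathcal W(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal V_0.$$

Each step pools the laws of a stratum into a law $\rho$, and applies $Q_\rho\circ F_\mu$ to the group whose current law is $\mu$. The intermediate maps cancel, so every order ends at
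$$f(\boldsymbol x,\boldsymbol a)=Q_{\bar\nu}\circ F_{\nu_{\boldsymbol a}}\big(f^*(\boldsymbol x,\boldsymbol a)\big).\tag{2}$$

## Extension to Approximate Order Independence

One might accept a slight dependence on the order in exchange for a lower price. Define the *defect* $\delta(m)$ as the least $\delta$ such that any two schedules with the same leaves have results within distance $\delta D$, where $D$ is the $\mathcal W$-diameter of the leaves. By Proposition 5, order independence means $\delta(m)=0$.

**Theorem 9 (Robustness).** *Let $q\ge3$.*

*(i) For $1\le\alpha<\infty$ and $0<\kappa<t<1$, there is $\delta_0=\delta_0(\alpha,\kappa,t)>0$ with the following property. If $\alpha(m)\le\alpha$ and*
$$\mathcal W^2\big(\mu,m_t(\mu,\nu)\big)\le\kappa\,\mathcal W^2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal V,\tag{3}$$
*then $\delta(m)>\delta_0$.*

*(ii) For every $\alpha<2$ there is $\delta_0(\alpha)>0$ such that $\alpha(m)\le\alpha$ implies $\delta(m)>\delta_0(\alpha)$.*

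## Conclusion

Sequential fairness is free for scalar scores, but it has an unavoidable cost for vectors. An order-independent final distribution costs a factor of exactly two in dimension at least three. Order-independent predictions raise the excess risk to the order $\min\{1,\sqrt{q\,\mathrm{OPT}}\}$, and (2) attains this rate.

These are worst-case, population-level statements about steps that use only the current laws and shares in a stratum. A decision maker who keeps the original scores and recomputes the global solution at every stage is not subject to them. We do not determine the sharp factor for distributions in the plane, because the embedding theorem that we use requires three dimensions.

## Supplementary Materials

Part A proves the results on distributions, and Part B those on predictions.

### A. Proof of the results on distributions

**Proof of Lemma 1.** (i) Take $Z\sim\rho$. For each possible value $\mu$ of $\nu$, take $Z_\mu\sim\mu$ optimally coupled with $Z$, all on one probability space. In the Hilbert space $L^2$,
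$$\mathbb E\,\mathcal W^2(\nu,\nu')\le\mathbb E\|Z_\nu-Z_{\nu'}\|^2\le2\,\mathbb E\|Z_\nu-Z\|^2=2\,\mathbb E\,\mathcal W^2(\nu,\rho).$$

(ii) Given $Z^T$, the states $Z^0$ and $Z^{2T}$ are i.i.d. by reversibility. Apply (i) conditionally with $\rho=g(Z^T)$, and use induction. ∎

**Proof of Proposition 5.** The "if" direction is immediate. For the converse, define an operation on weighted laws by
$$[\mu,p]\oplus[\nu,p']=\big[m_{p'/(p+p')}(\mu,\nu),\,p+p'\big],$$
and put $\varepsilon[\mu,p]=[\mu,\varepsilon p]$. This operation is commutative, and order independence reads
$$(x_1\oplus x_2)\oplus(x_3\oplus x_4)=(x_1\oplus x_3)\oplus(x_2\oplus x_4).\tag{4}$$
Hence a complete tree with four leaves is invariant under all permutations of its leaves.

A complete tree with eight leaves is therefore invariant under permutations within each half. By (4) at the root, it is also invariant under $(3\,5)(4\,6)$. Conjugating $(2\,3)$ by this permutation gives $(2\,5)$, so the tree is invariant under all permutations. Any two leaves can thus be made siblings. If they carry the same law, weight can then be transferred between them without changing the result. So the result depends only on the number of leaves and the total weight of each law.

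Now let
$$u=(x\oplus y)\oplus z=(x\oplus y)\oplus(\tfrac12z\oplus\tfrac12z),\qquad v=(x\oplus z)\oplus y=(x\oplus z)\oplus(\tfrac12y\oplus\tfrac12y).$$
Both $u\oplus\varepsilon v$ and $v\oplus\varepsilon u$ are complete trees with two leaves of type $x$, three of type $y$ and three of type $z$, and with the same total weights. They are therefore equal. Letting $\varepsilon\to0$ gives $u=v$. Together with commutativity, this is associativity. ∎

The next lemma uses Theorem 1 of Andoni, Naor, and Neiman (2018): *for every finite metric space $(V,d)$ and every $\varepsilon>0$, the space $(V,\sqrt d)$ embeds in $(\mathcal P_2(\mathbb R^3),\mathcal W)$ with distortion at most $1+\varepsilon$.* We can approximate the embedded laws by compactly supported ones, shrink them into $\mathbb B$, and apply Assumption 2. For $q\ge3$ this gives $\sigma>0$ and laws $\mu_v\in\mathcal V$ with
$$\sigma^2d(u,v)\le\mathcal W^2(\mu_u,\mu_v)\le\tfrac32\sigma^2d(u,v)\qquad(u,v\in V).\tag{5}$$

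**Lemma 10.** *Let $q\ge3$ and $n\ge1$. Suppose that $g:\mathcal V^n\to\mathcal P_2$ satisfies, for some finite $M$,*
$$\mathcal W\big(g(\nu_1,\dots,\nu_n),\nu_1\big)\le M\operatorname{diam}\{\nu_1,\dots,\nu_n\}.$$
*Then there is a distribution $\Pi$ on a finite subset of $\mathcal V$, of diameter $D>0$, such that two independent $n$-samples $\boldsymbol\nu,\boldsymbol\nu'$ from $\Pi$ satisfy*
$$\mathbb E\,\mathcal W^2\big(g(\boldsymbol\nu),g(\boldsymbol\nu')\big)\ge D^2/2.$$

**Proof.** Choose a power of two $T\ge2$ with $\sqrt T-2M\sqrt{3/2}\ge0.95\sqrt T$. Let $V=(\mathbb Z/2T\mathbb Z)^N$, where $N$ is chosen below, and let $d$ be the maximum of the cyclic distances of the coordinates.

Draw a center $c$ uniformly from $V$. Given $c$, draw $Z=(Z_1,\dots,Z_n)$ i.i.d. and uniformly from $c+\{0,1\}^N$. Define a Markov chain on such tuples as follows. Given the current tuple, draw a center from its conditional law, and then draw a fresh tuple around that center. Started from the law of $Z$, this chain is stationary. It is reversible because two consecutive tuples are i.i.d. given the center drawn between them.

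The $N$ coordinates evolve as independent copies of the chain with $N=1$. In that chain, the following trajectory has positive probability:
$$(0,\dots,0),\ (1,\dots,1),\ \dots,\ (T,\dots,T).$$
For large $N$, some coordinate follows it with probability at least $0.9$. On that event, $d(Z_1^0,Z_1^T)=T$.

Fix such an $N$, and identify $V$ with a subset of $\mathcal V$ satisfying (5). Each set $c+\{0,1\}^N$ has $\mathcal W$-diameter between $\sigma$ and $\sigma\sqrt{3/2}$. On the event above, the triangle inequality gives $\mathcal W(g(Z^0),g(Z^T))\ge0.95\,\sigma\sqrt T$. By Lemma 1(ii),
$$\mathbb E\,\mathcal W^2\big(g(Z^0),g(Z^1)\big)\ge0.9\cdot0.95^2\,\sigma^2>\tfrac34\sigma^2.$$
The same bound holds conditionally on some value $c$ of the intermediate center. Take $\Pi$ uniform on $c+\{0,1\}^N$. ∎

**Proof of Theorem 9(i).** Write $\kappa=t^{1+\eta}$ with $\eta>0$, and put
$$C_0=\sqrt{\alpha t^{-\eta}},\qquad\gamma_n=4C_0\,n^{-\eta/2}\sqrt{\ln(2n)},\qquad P=\prod_{k\ge0}\big(1+\sqrt\alpha\,\gamma_{2^k}\big)<\infty.$$
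Choose a power of two $n_*$ with $2P\gamma_{n_*}\le\frac12$, and set $\delta_0=2C_0n_*^{-(1+\eta)/2}$. Suppose that $m$ satisfies the hypotheses and has $\delta(m)\le\delta_0$.

The defect bound also applies to two schedules that split the same weighted laws into different pieces. Indeed, two splittings have a common refinement, and replacing a leaf by a subtree of its pieces changes nothing.

*Step 1: a small group has little influence.* From (1),
$$\mathcal W^2\big(\mu,m_s(\mu,\nu)\big)\le\alpha s\,\mathcal W^2(\mu,\nu).\tag{6}$$
This also holds for $s=1$ with the convention $m_1(\mu,\nu)=\nu$. Write $u\in(0,1)$ as $u=st^k$, with $s\in(t,1]$ and an integer $k\ge0$. Define
$$\nu^{(0)}=\nu,\qquad\nu^{(j+1)}=m_t(\mu,\nu^{(j)}),\qquad\widetilde m_u(\mu,\nu)=m_s(\mu,\nu^{(k)}).$$
Then $\widetilde m_u(\mu,\nu)$ is the result of a schedule in which $\nu$ has share $u$ and copies of $\mu$ have total share $1-u$. By (3) and (6),
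$$\mathcal W^2\big(\mu,\widetilde m_u(\mu,\nu)\big)\le\alpha s\kappa^k\,\mathcal W^2(\mu,\nu)\le C_0^2u^{1+\eta}\,\mathcal W^2(\mu,\nu).\tag{7}$$

*Step 2: replacing one argument.* For $n$ a power of two, let $b_n$ be the result of the complete tree with $n$ leaves of equal weight. Let $\Pi$ be any distribution on a finite subset of $\mathcal V$ of diameter $D$. Take independent $n$-samples $\boldsymbol\nu,\boldsymbol\nu'$ and one further independent draw $\nu_0$. Put
$$R_n=\big\|\mathcal W(b_n(\boldsymbol\nu),\nu_0)\big\|,\qquad V_n=\big\|\mathcal W(b_n(\boldsymbol\nu),b_n(\boldsymbol\nu'))\big\|.$$
Let $\boldsymbol\nu^i$ be $\boldsymbol\nu$ with $\nu_i$ replaced by $\nu_0$. The two laws
$$\widetilde m_{1/(n+1)}\big(b_n(\boldsymbol\nu),\nu_0\big)\qquad\text{and}\qquad\widetilde m_{1/(n+1)}\big(b_n(\boldsymbol\nu^i),\nu_i\big)$$
are results of schedules that give equal total weights to $\nu_0,\dots,\nu_n$. They are therefore within distance $\delta_0D$. Using (7) twice, we get for $n\le n_*$
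$$\big\|\mathcal W(b_n(\boldsymbol\nu),b_n(\boldsymbol\nu^i))\big\|\le2C_0n^{-(1+\eta)/2}R_n+\delta_0D\le2C_0n^{-(1+\eta)/2}(R_n+D).\tag{8}$$

*Step 3: replacing all arguments.* Consider the stationary reversible chain that resamples a uniformly chosen entry of $\boldsymbol\nu$. Let $T$ be a power of two in $[n\ln(2n),\,2n\ln(2n)]$. With probability at least $1-ne^{-T/n}\ge\frac12$, every entry is resampled within $T$ steps. Conditionally on this event, the first and last tuples are independent $n$-samples. By Lemma 1(ii), $V_n^2/2$ is thus at most $T$ times the square of the right-hand side of (8). Hence
$$V_n\le\gamma_n(R_n+D)\qquad(n\le n_*).\tag{9}$$

*Step 4: conclusion.* The law $b_{2n}$ merges two independent copies of $b_n$, so (6) gives $R_{2n}\le R_n+\sqrt\alpha\,V_n$. With (9),
$$R_{2n}+D\le(1+\sqrt\alpha\,\gamma_n)(R_n+D).$$
Since $R_1\le D$, we get $R_{n_*}+D\le2PD$. Therefore $V_{n_*}\le D/2$ for every $\Pi$.

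On the other hand, induction with (6) shows that $b_n$ satisfies the hypothesis of Lemma 10, with $M_1=0$ and $M_{2n}=M_n+\sqrt\alpha\,(2M_n+1)$. So some $\Pi$ has $D>0$ and $V_{n_*}\ge D/\sqrt2$, a contradiction. ∎

**Proof of Theorem 9(ii).** We may assume $\alpha\ge1$. For $\mu\neq\nu$, let $x=\mathcal W(\mu,m_t(\mu,\nu))/\mathcal W(\mu,\nu)$. By (1) and the triangle inequality,
$$(x-t)^2+t(1-t)=(1-t)x^2+t(1-x)^2\le\alpha t(1-t).$$
Thus $x^2\le\kappa:=t\big(\sqrt t+\sqrt{\alpha-1}\big)^2$. Since $\alpha<2$, we can fix $t$ so small that $\kappa<t$, and apply (i). ∎

**Proof of Theorem 6.** An order-independent rule has defect zero. Parts (i) and (ii) therefore follow from Theorem 9(ii) and Theorem 9(i), respectively.

Pooling is associative. Mixing couplings gives $\mathcal W^2(\mu,\sum_jw_j\nu_j)\le\sum_jw_j\mathcal W^2(\mu,\nu_j)$, so pooling attains the bound in (ii). The same inequality and Lemma 1(i) give
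$$\sum_{\boldsymbol a}p_{\boldsymbol a}\mathcal W^2(\nu_{\boldsymbol a},\bar\nu)\le\sum_{\boldsymbol a,\boldsymbol a'}p_{\boldsymbol a}p_{\boldsymbol a'}\mathcal W^2(\nu_{\boldsymbol a},\nu_{\boldsymbol a'})\le2\,\mathrm{OPT}.\qquad∎$$

### B. Proof of the results on predictions

We first show that an order-independent mechanism couples any finite family of laws simultaneously.

**Lemma 11.** *Consider an order-independent mechanism with cost profile $\omega$. Let $\nu_1,\dots,\nu_J$ be laws on $\mathbb B$, with $J\ge4$, and let $s,\varepsilon>0$. There are random variables $Z_i\sim\nu_i$ on one probability space such that*
$$\|Z_i-Z_j\|\le2\sqrt{\omega(s)}+\varepsilon\qquad\text{whenever }\mathcal W^2(\nu_i,\nu_j)<4s.$$

**Proof.** *Step 1: some steps lose no information.* Fix the seed, and suppose that $a,b,d\in\mathcal V$ satisfy $a=m_\lambda(b,d)$ for some $\lambda\in(0,1)$. We claim that, for every $t$, the input of $K_t^{a,b}$ is almost surely a function of its output.

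Use the table with rows $(a,b)$ and $(a,d)$. Choose its shares so that $b$ has share $t$ in the first row and $d$ has share $\lambda$ in the second column. Both columns merge to $a$, so treating columns first leaves the top-left predictions unchanged. Treating rows first gives a Markov chain $Z\to Z'\to Z''$ whose first step is $K_t^{a,b}$. By order independence, $Z''=Z$ almost surely. These two variables are conditionally independent given $Z'$, so $Z$ is a function of $Z'$.

*Step 2: perturbing the family.* Choose $\nu_i'\in\mathcal V$ close to $\nu_i$. For a probability vector $w$ with positive entries, let $\Phi(w)$ be the merge of the $\nu_i'$ with shares $w$. By Proposition 5,
$$m_\lambda\big(\Phi(w),\Phi(w')\big)=\Phi\big((1-\lambda)w+\lambda w'\big).$$
Given positive $w,w'$, we can write $w=(1-\lambda)w'+\lambda w''$ with $\lambda$ close to $1$ and $w''$ positive. Hence Step 1 applies to every merge of two laws in the range of $\Phi$.

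Let $\rho=\Phi(1/J,\dots,1/J)$ and $a_i=m_\tau(\nu_i',\rho)$. The $a_i$ lie in the range of $\Phi$, and their merge with equal shares is $\rho$. Taking $\nu_i'$ close enough to $\nu_i$ and $\tau$ small enough, we ensure that:

- $\mathcal W(a_i,\nu_i)\le\varepsilon/2$ for all $i$;
- $\mathcal W^2(a_i,a_j)\le4s$ for every pair in the statement.

*Step 3: a common source.* For $i\ne j$, let $b_{ij}=m_{1/2}(a_i,a_j)$, and let $c_{ij}$ be the merge of the other $J-2$ laws with equal shares. Move a prediction from $a_i$ to $b_{ij}$ by merging with $a_j$, and then to $\rho$ by merging with $c_{ij}$, which has share $1-2/J$.

The joint law $\pi_i$ of the initial and final predictions does not depend on $j$. To compare $j$ and $k$, use the table with rows $(a_i,a_j)$ and $(a_k,d)$, where $d$ merges the remaining $J-3$ laws, and with shares $1/J,\,1/J,\,1/J,\,1-3/J$. Its two orders are exactly the two routes. By Step 1, applied twice, the initial prediction under $\pi_i$ is a function $g_i$ of the final one.

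Fix a pair $i,j$ and draw $S\sim b_{ij}$. Conditionally independently given $S$, draw $S_i\sim a_i$ and $S_j\sim a_j$ by reversing the first step, and draw $Z\sim\rho$ by applying the second step. Then $(S_i,Z)\sim\pi_i$ and $(S_j,Z)\sim\pi_j$. Hence $S_i=g_i(Z)$ and $S_j=g_j(Z)$, and
$$\mathbb E|g_i(Z)-g_j(Z)|^2\le2\,\mathbb E|S_i-S|^2+2\,\mathbb E|S_j-S|^2.$$
The right-hand side is four times the excess risk of the mechanism on the instance $(a_i,a_j)$ with equal shares. For the pairs in the statement, this instance has $\mathrm{OPT}\le s$. After averaging over the seed, the right-hand side is thus at most $4\omega(s)$.

For a single $Z\sim\rho$, the variables $g_i(Z)$ have laws $a_i$. Couple each of them optimally with some $Z_i\sim\nu_i$, and use the triangle inequality. ∎

**Proof of Theorem 7(i).** We use two classical facts.

- There is $c_0>0$ such that, for every $n\ge1$, some subgroup $G\subset\{\pm1\}^n$ has at least $2^{c_0n}$ elements, any two of which differ in at least $c_0n$ coordinates (Varshamov 1957).
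- A set of $k$ vertices of the cube $\{\pm1\}^n$ has at least $k\log_2(2^n/k)$ outgoing edges (Harper 1964).

Let $n=\lfloor q/2\rfloor$ and $N=\max\{4,\lceil2/\sqrt{ns}\,\rceil\}$. For $\theta\in(\mathbb Z/2N\mathbb Z)^n$, define the unit vector
$$z(\theta)=n^{-1/2}\big(e^{\mathrm i\pi\theta_1/N},\dots,e^{\mathrm i\pi\theta_n/N}\big)\in\mathbb C^n\subset\mathbb R^q.$$
A sign vector $x$ acts on $\theta$ by adding $N$ to each coordinate where $x_j=-1$. Then $z(x\theta)=xz(\theta)$, coordinate by coordinate.

Let $\nu_\theta$ be uniform on $\{\gamma z(\theta):\gamma\in G\}$. It depends only on the $G$-orbit of $\theta$, and there are at least $N^n\ge4$ orbits. For each coordinate vector $e_j$,
$$\mathcal W^2(\nu_\theta,\nu_{\theta+e_j})\le\frac{\pi^2}{N^2n}<4s.$$
Apply Lemma 11 with one variable per orbit, and write $Z_\theta=\chi(\theta)z(\theta)$ with $\chi(\theta)\in G$. Since $Z_{\gamma\theta}=Z_\theta$, we have $\chi(\gamma\theta)=\gamma\chi(\theta)$ for all $\gamma\in G$.

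Fix a realization of $\chi$. For each $\theta$, all fibers of the map $x\mapsto\chi(x\theta)$ have $2^n/\#G$ elements. By the edge-isoperimetric inequality, this map changes value on at least a fraction $c_0$ of the edges of the cube. For uniform $\theta$ and $j$, it follows that $\mathbb P(\chi(\theta)\ne\chi(\theta+Ne_j))\ge c_0$. A union bound over $N$ unit steps gives
$$\mathbb P\big(\chi(\theta)\ne\chi(\theta+e_j)\big)\ge c_0/N.$$
On this event, at least $c_0n$ signs differ. Each contributes at least $2/n$ to $|Z_\theta-Z_{\theta+e_j}|^2$, because $|1+e^{\mathrm i\pi/N}|^2\ge2$. Averaging gives
$$\big(2\sqrt{\omega(s)}+\varepsilon\big)^2\ge2c_0^2/N.$$
Let $\varepsilon\to0$, and use $N\le4/\min\{1,\sqrt{ns}\}$ and $n\ge q/3$. ∎

**Proof of Proposition 8.** Let $L=\lceil2\log_2q\rceil$ and $h=2^{-L}$. For subsets of the line, $|\cdot|$ denotes Lebesgue measure.

*Step 1: the seed.* We build nested random partitions $\mathcal C_0=\{\mathbb B\},\mathcal C_1,\mathcal C_2,\dots$ of $\mathbb B$.

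For $1\le\ell\le L$, draw an i.i.d. sequence of centers uniformly in $2\mathbb B$, and assign each point of $\mathbb B$ to the first center within distance $2^{-\ell}$. By compactness, this gives a finite partition almost surely. Let $\mathcal C_\ell$ be its common refinement with $\mathcal C_{\ell-1}$.

Two points $x,y$ are separated in round $\ell$ when the first center in the union of their balls falls in the symmetric difference. The volumes $v_q$ of unit balls satisfy $v_{q-1}/v_q\le\sqrt q$, so this has probability at most $2\sqrt q\,2^\ell|x-y|$.

Each cell $c\in\mathcal C_L$ lies in a cube $z_c+[-h,h]^q$. Enclose it in $z_c-\xi+[-h,3h]^q$, where $\xi$ is independent and uniform on $[0,2h]^q$. Bisect this cube along coordinates $1,\dots,q$ in turn, and repeat indefinitely. After $k$ full rounds, the intersections of the pieces with $c$ form $\mathcal C_{L+k}$. These cells have squared diameter at most $16q\,4^{-(L+k)}$. For $k\ge1$ the grid is uniformly shifted, so it separates two points $x,y\in c$ with probability at most $\frac14\sqrt q\,2^{L+k}|x-y|$.

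Consequently, for every $\ell$, the partition $\mathcal C_\ell$ separates $x$ and $y$ with probability at most $4\sqrt q\,2^\ell|x-y|$. Fix $\mu,\nu\in\mathcal V_0$, and write
$$w=\sqrt q\,\mathcal W(\mu,\nu),\qquad\Delta_\ell=\sum_{c\in\mathcal C_\ell}|\mu(c)-\nu(c)|.$$
Applying the separation bound to an optimal coupling gives
$$\mathbb E\Delta_\ell\le8\cdot2^\ell w.\tag{10}$$

*Step 2: the coarse part of $Q_\mu$.* As measurable functions of $U_1$, generate independent standard exponential variables $E_c$, one for each cell at each level $1,\dots,L$. Start at $\mathbb B$ and repeatedly move to the child $c$ that minimizes $E_c/\mu(c)$. For $c\in\mathcal C_L$, let $S_\mu(c)\subset[0,1]$ be the set of values of $U_1$ that lead to $c$. Then $|S_\mu(c)|=\mu(c)$.

For probability vectors $p,p'$, shared exponential variables select the index $i$ for both with probability
$$\Big(\sum_j\max\{p_j/p_i,\,p'_j/p'_i\}\Big)^{-1}\ge\frac{\min\{p_i,p'_i\}}{\sum_j\max\{p_j,p'_j\}},$$
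whenever $p_i,p_i'>0$. Summing over $i$, the two selections differ with probability at most $\sum_i|p_i-p_i'|$. The paths of $\mu$ and $\nu$ therefore first separate at level $\ell\le L$ with probability at most
$$\sum_{c\in\mathcal C_{\ell-1}}\min\{\mu(c),\nu(c)\}\sum_{c'\text{ child of }c}\big|\mu(c'\mid c)-\nu(c'\mid c)\big|\le\Delta_\ell+\Delta_{\ell-1}\le2\Delta_\ell.\tag{11}$$

*Step 3: the fine part of $Q_\mu$.* If $U_1\in S_\mu(c)$, put
$$U^\mu=\big(\,|S_\mu(c)\cap[0,U_1]|,\ U_2,\dots,U_q\big).$$
Up to null sets, $U\mapsto U^\mu$ is a measure-preserving bijection from $S_\mu(c)\times[0,1]^{q-1}$ onto the box $B_\mu(c)=[0,\mu(c)]\times[0,1]^{q-1}$.

To each piece $v$ of $c$ in the bisection tree, we attach a box $B_\mu(v)=\prod_iI_i^\mu(v)$ of volume $\mu(v)$. When $v$ is bisected along coordinate $i$ into $v_0,v_1$, we cut $I_i^\mu(v)$ at the proportion $p^\mu(v)=\mu(v_0)/\mu(v)$, taken to be $\frac12$ if $\mu(v)=0$.

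The boxes that contain $U^\mu$ determine a nested sequence of pieces. Let $Q_\mu(U)$ be its limit point. This sequence has the same law as the sequence of pieces containing a point drawn from $\mu$. Hence $Q_\mu(U)\sim\mu$, and $Q_\mu(U)$ almost surely lies in all the selected cells.

By Lebesgue differentiation, applied to the density of $\mu$ restricted to $c$, we have $p^\mu(v)\to\frac12$ along the pieces containing $\mu$-almost any point. All sides of the corresponding boxes then tend to zero. So $Q_\mu(U)$ determines $c$ and $U^\mu$, and therefore $U$. This defines $F_\mu$.

*Step 4: stability of the fine part.* Put $s_c=|S_\mu(c)\triangle S_\nu(c)|$. If both coarse paths end in $c$, then $U^\mu$ and $U^\nu$ differ only in their first coordinate, by at most $s_c$. Also $|\mu(c)-\nu(c)|\le s_c$.

Set $\epsilon_1(c)=2s_c$ and $\epsilon_i(c)=0$ for $i>1$. When $v$ is bisected along coordinate $i$, give both children the new value
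$$\epsilon_i(v)+|p^\mu(v)-p^\nu(v)|\,|I_i^\mu(v)|,$$
and leave the other $\epsilon_j$ unchanged. Each new endpoint is a convex combination of the two old ones. By induction, corresponding endpoints of $I_i^\mu(v)$ and $I_i^\nu(v)$ differ by at most $\epsilon_i(v)-s_c\mathbf 1_{\{i=1\}}$.

Suppose that both coarse paths end in $c$, that $U^\mu\in B_\mu(v)$, and that $U^\nu\notin B_\nu(v)$. Then, for some $i$, the coordinate $U_i^\mu$ lies within $\epsilon_i(v)$ of an endpoint of $I_i^\mu(v)$. Thus the paths agree at level $L$ and differ at level $L+k$ with probability at most $2H_k$, where
$$H_k=\sum_{i=1}^q\ \sum_v\epsilon_i(v)\prod_{j\ne i}|I_j^\mu(v)|$$
and $v$ ranges over all pieces, possibly empty, after $k$ rounds.

Bisecting along a coordinate other than $i$ leaves the $i$-th inner sum unchanged. Bisecting along $i$ doubles it and adds $2\sum_v\mu(v)|p^\mu(v)-p^\nu(v)|$. Now
$$\mu(v)\big(p^\mu(v)-p^\nu(v)\big)=\big(1-p^\nu(v)\big)(\mu-\nu)(v_0)-p^\nu(v)\,(\mu-\nu)(v_1),$$
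so the term added during round $k$ is at most $2\Delta_{L+k}$. It follows that
$$H_k\le2H_{k-1}+2q\,\Delta_{L+k}.$$
Moreover, $H_0=2\sum_cs_c$ is four times the probability that the coarse paths differ. By (10) and (11), $\mathbb EH_0\le128\cdot2^Lw$. Induction then gives
$$\mathbb EH_k\le(128+16qk)\,2^{L+k}w.$$

*Step 5: summing over levels.* If the paths first separate at level $\ell$, both outputs lie in the same cell of $\mathcal C_{\ell-1}$. If they never separate, the outputs coincide. Therefore
$$
\begin{aligned}
\mathbb E|Q_\mu(U)-Q_\nu(U)|^2
&\le\sum_{\ell=1}^L16\cdot4^{-\ell}\cdot2\,\mathbb E\Delta_\ell+\sum_{k\ge1}64q\,4^{-(L+k)}\cdot2\,\mathbb EH_k\\
&\le256\,w+128q\,(128+32q)\,2^{-L}w.
\end{aligned}
$$
Since $2^L\ge q^2$, this is at most a universal constant times $w$. ∎

**Proof of Theorem 7(ii).** Use the pooling rule, and let $K_t^{\mu,\nu}$ be the map $Q_{(1-t)\mu+t\nu}\circ F_\mu$. By Proposition 8, it carries $\mu$ to the pooled law, and it is the identity $\mu$-almost everywhere when $\nu=\mu$.

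Since $F_\rho\circ Q_\rho$ is the identity almost everywhere, every order yields the predictor (2). Its law is $\bar\nu$ in every group, so it is exactly fair. By Proposition 8, the Cauchy–Schwarz inequality and the pooling bound of Theorem 6(iii), whose proof holds in every dimension, its expected excess risk is
$$\sum_{\boldsymbol a}p_{\boldsymbol a}\,\mathbb E|Q_{\nu_{\boldsymbol a}}(U)-Q_{\bar\nu}(U)|^2\le C\sqrt q\sum_{\boldsymbol a}p_{\boldsymbol a}\mathcal W(\nu_{\boldsymbol a},\bar\nu)\le C\sqrt{2q\,\mathrm{OPT}}.$$
It is also at most $4$, because all predictions lie in $\mathbb B$. ∎
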